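\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}

\title[Incompatibility of Haar-random measurements]{Elementary proofs of incompatibility bounds for\\ Haar-random projective measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bluhm, Lancien and Nechita showed that $g$ independent Haar-random projective measurements on $\C^d$ are, in suitable parameter ranges, almost maximally incompatible. We give short, self-contained proofs of their five main theorems, with better constants. The theorems on $g\leq 3d$ balanced dichotomic measurements, on $g\geq 2d$ bases, and on two bases as $d\to\infty$ all follow from one inequality. Its proof replaces $\varepsilon$-nets by a change of variables on the simplex. The two theorems on pairs of projections with ranks proportional to $d$ follow from a known tridiagonal model, which we derive, and need no free probability.
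\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}
Quantum measurements need not be the marginals of a common measurement. This phenomenon, called incompatibility, is necessary for Bell nonlocality and for steering, and it disappears once enough white noise is added \cite{HMZ16}. The \emph{compatibility degree} $\tau$ of a family of measurements is the largest $t\in[0,1]$ such that mixing in a fraction $1-t$ of white noise makes the family compatible. Any $g$ measurements satisfy $\tau\geq 1/g$, and any $g$ dichotomic measurements satisfy $\tau\geq 1/\sqrt g$ \cite{BN18}.

Bluhm, Lancien and Nechita \cite{BLN25} proved that Haar-random projective measurements come close to the smallest possible value of $\tau$ in several regimes. Their main result consists of five theorems, displayed in \cite[Section 1.2]{BLN25}. The proofs vary with the regime. They involve a moment computation over permutations, two net arguments, a theorem on the largest entry of a Haar unitary, the limiting law of principal angles, and strong asymptotic freeness.

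This note proves all five theorems without these tools. For three of them, the key is the inequality
\[
 \E_\varphi\, e^{\langle\varphi|S|\varphi\rangle}\geq (1-s)^{d-1}e^{s\lambda_{\max}(S)},
\]
where $S$ is traceless and Hermitian, $\varphi$ is a uniform unit vector in $\C^d$, and $0<s<1$. It bounds a maximum over the sphere by an average, and an average can be exchanged with the expectation over the measurements.

\subsection{Main results}
In each statement, the measurements are independent and Haar-distributed on $\C^d$, with $d\geq2$. Almost sure limits hold however the different dimensions are coupled. The first theorem collects Corollaries \ref{cor:dichotomic}, \ref{cor:many-bases} and \ref{cor:few-bases}.

\begin{theorem*}
Let $\mathrm P_x=(P_x,I-P_x)$, where the $P_x$ are random projections of rank $d/2$, and let the $\mathrm B_x$ be random basis measurements.
\begin{enumerate}
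\item If $d$ is even and $g\leq 3d$, then $\tau(\mathrm P_1,\ldots,\mathrm P_g)\leq 11/\sqrt g$ with probability at least $1-e^{-2d}$.
\item If $g\geq 2d$, then $\tau(\mathrm B_1,\ldots,\mathrm B_g)\leq 14\log(d)/(d-1)$ with probability at least $1-e^{-2g\log d}$.
\item If $d\to\infty$ and $g=o(d/\log d)$, then $g\,\tau(\mathrm B_1,\ldots,\mathrm B_g)\to1$ almost surely. In particular, $\tau(\mathrm B_1,\mathrm B_2)\to1/2$.
\end{enumerate}
\end{theorem*}

In \cite{BLN25}, the bounds in (1) and (2) are $31/\sqrt g$ and $(135\log d-1)/(d-1)$, with the same hypotheses and probabilities. Part (3) is proved there for $g=2$, and fixed $g>2$ is left open.

The other two theorems of \cite{BLN25} are special cases of the following statement, which is Theorem \ref{th:two}.

\begin{theorem*}
Fix $0<\alpha,\beta<1$, and let $P,Q$ be random projections of ranks $\lfloor\alpha d\rfloor,\lfloor\beta d\rfloor$. Set
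\begin{equation}\label{eq:angles}
 a=\arcsin\sqrt{\min(\alpha,1-\alpha)},\qquad b=\arcsin\sqrt{\min(\beta,1-\beta)},\qquad \gamma=\min\left(a+b,\frac\pi4\right).
\end{equation}
Then the measurements $\mathrm P=(P,I-P)$ and $\mathrm Q=(Q,I-Q)$ satisfy, almost surely,
\[
 \tau(\mathrm P,\mathrm Q)\xrightarrow[d\to\infty]{}\frac1{\sin\gamma+\cos\gamma}.
\]
\end{theorem*}

Indeed, the condition $(\alpha-\frac12)^2+(\beta-\frac12)^2\leq\frac14$ reads $\cos^2(2a)+\cos^2(2b)\leq1$, that is, $a+b\geq\pi/4$. The limit is then $1/\sqrt2$. If instead $\beta=\alpha$ and $|\alpha-\frac12|>\frac1{2\sqrt2}$, then $\gamma=2a$. The limit is then $1/(\sqrt{\lambda_\alpha}+\sqrt{1-\lambda_\alpha})$, where $\lambda_\alpha=\sin^2(2a)=4\alpha(1-\alpha)$. These are the two cases treated in \cite{BLN25}.

\subsection{Organization of the paper}
Section \ref{sec:prelim} contains the definitions and two standard lemmas, with their proofs. Sections \ref{sec:many} and \ref{sec:two} prove the two theorems above and can be read independently. Each ends with an account of the earlier work it draws on. Section \ref{sec:conclusion} says what our arguments do not cover.

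\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We put $[k]=\{1,\ldots,k\}$ and use natural logarithms. For a Hermitian matrix $S$, we write $\spec S$ for its spectrum, $\lambda_{\max}(S)$ for its largest eigenvalue, $\|S\|$ for its operator norm, and $|S|=\sqrt{S^2}$.

\subsection{Measurement incompatibility}
A measurement (POVM) is a finite family of positive semidefinite matrices summing to $I$. Measurements $(E_{i|x})_{i\in[k]}$, $x\in[g]$, are \emph{compatible} if there is a joint POVM $(J_f)_{f:[g]\to[k]}$ such that $E_{i|x}=\sum_{f:f(x)=i}J_f$ for all $i$ and $x$. Their compatibility degree is
\[
 \tau=\max\left\{t\in[0,1]:\ \text{the POVMs }\Big(tE_{i|x}+(1-t)\frac Ik\Big)_{i\in[k]},\ x\in[g],\text{ are compatible}\right\}.
\]
The joint POVM $J_f=g^{-1}k^{1-g}\sum_xE_{f(x)|x}$ shows that $\tau\geq1/g$.

\subsection{Incompatibility witnesses}
As in \cite{BLN25}, we use the measurements as their own witness. The resulting bound goes back to \cite{DSFB19}; see \cite{DF26} for recent work on its tightness.

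\begin{lemma}\label{lem:witness}
Let $k\geq2$, and let $(P_{i|x})_{i\in[k]}$, $x\in[g]$, be measurements on $\C^d$ consisting of projections of rank $d/k$. Set
\begin{equation}\label{eq:Lambda}
 S_f=\sum_{x=1}^g\Big(P_{f(x)|x}-\frac Ik\Big),\qquad \Lambda=\max_{f:[g]\to[k]}\lambda_{\max}(S_f).
\end{equation}
Then $g(1-1/k)\,\tau\leq\Lambda$.
\end{lemma}

\begin{proof}
Let $(J_f)$ be a joint POVM for $t=\tau$. Since each $P_{i|x}-I/k$ is traceless,
\begin{equation}\label{eq:witness}
 \sum_f\Tr(J_fS_f)=\sum_{x,i}\Tr\Big[\Big(\tau P_{i|x}+(1-\tau)\frac Ik\Big)\Big(P_{i|x}-\frac Ik\Big)\Big]=\tau gd\Big(1-\frac1k\Big).
\end{equation}
The left-hand side is at most $\Lambda\sum_f\Tr J_f=\Lambda d$.
\end{proof}

\subsection{Models of random measurements}
A \emph{Haar projection} is a fixed orthogonal projection conjugated by a Haar-distributed unitary. If $k$ divides $d$, a \emph{Haar measurement with $k$ outcomes} is a family $(U\Pi_iU^*)_{i\in[k]}$, where $U$ is a Haar unitary and the $\Pi_i$ are fixed projections of rank $d/k$ summing to $I$. The case $k=2$ gives balanced dichotomic measurements, and $k=d$ gives bases.

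We use the textbook description of a uniform unit vector $\varphi\in\C^m$ as a normalized Gaussian vector. Let $Z_1,\ldots,Z_m$ be independent exponential variables of mean $1$, with sum $T$. Then $(Z_i/T)_{i\in[m]}$ has the law of $(|\varphi_i|^2)_{i\in[m]}$, is uniform on the probability simplex, and is independent of $T$.

\begin{lemma}\label{lem:beta}
Let $X$ be a Haar projection of rank $r$ on $\C^m$, with $0<r<m$, and let $c=\langle v|X|v\rangle$ for a fixed unit vector $v$. Then, for $0<\theta<1$ and $0<\varepsilon\leq1$,
\[
 \E\, e^{\theta(mc-r)}\leq\exp\left(\frac{r\theta^2}{2(1-\theta)}\right)
 \qquad\text{and}\qquad
 \P\left(\Big|c-\frac rm\Big|\geq\varepsilon\right)\leq2e^{-m\varepsilon^2/4}.
\]
\end{lemma}

\begin{proof}
We may take $c=G/T$, where $G=Z_1+\cdots+Z_r$. Then $\E[G\,|\,c]=c\,\E T=mc$, so Jensen's inequality gives $\E e^{\theta mc}\leq\E e^{\theta G}=(1-\theta)^{-r}$. The first bound follows because
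\[
 -\theta-\log(1-\theta)=\sum_{n\geq2}\frac{\theta^n}n\leq\frac{\theta^2}{2(1-\theta)}.
\]
Markov's inequality with $\theta=\varepsilon/2$, applied to $X$ and to $I-X$, gives the second.
\end{proof}

\section{Incompatibility of random projective measurements}\label{sec:many}

\subsection{General facts: shrinking the simplex}

\begin{lemma}\label{lem:simplex}
Let $S$ be a traceless Hermitian matrix on $\C^d$, and let $\varphi$ be a uniform unit vector. For every $0<s<1$,
\[
 \E_\varphi\, e^{\langle\varphi|S|\varphi\rangle}\geq(1-s)^{d-1}e^{s\lambda_{\max}(S)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=(\lambda_1,\ldots,\lambda_d)$ list the eigenvalues, with $\lambda_1$ the largest. In an eigenbasis, $\langle\varphi|S|\varphi\rangle=\lambda\cdot y$, where $y=(|\varphi_i|^2)_i$ is uniform on the simplex. The map $y\mapsto s(1,0,\ldots,0)+(1-s)y$ sends the simplex into itself and multiplies volumes by $(1-s)^{d-1}$. Integrating only over its image, we get
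\[
 \E\, e^{\lambda\cdot y}\geq(1-s)^{d-1}e^{s\lambda_1}\,\E\, e^{(1-s)\lambda\cdot y}.
\]
The last expectation is at least $1$ by Jensen's inequality, since $\E[\lambda\cdot y]=\Tr(S)/d=0$.
\end{proof}

\subsection{Finite-dimensional results}

\begin{theorem}\label{th:master}
Let $k\geq2$ divide $d$, and consider $g$ independent Haar measurements with $k$ outcomes on $\C^d$. Given $0<s<1$ and $L>0$, set
\[
 h=\log\frac1{1-s}+\frac{g\log k+L}{d}.
\]
Then, with $\Lambda$ as in Eq.~\eqref{eq:Lambda} and with probability at least $1-e^{-L}$,
\[
 g\Big(1-\frac1k\Big)\tau\ \leq\ \Lambda\ \leq\ \frac1s\left(h+\sqrt{\frac{2gh}k}\right).
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma \ref{lem:witness}. For the second, let $0<\theta<1$. For fixed $f$ and $\varphi$, the variable $d\langle\varphi|S_f|\varphi\rangle$ is a sum of $g$ independent copies of the variable $mc-r$ of Lemma \ref{lem:beta}, with $m=d$ and $r=d/k$. We apply Lemma \ref{lem:simplex} to each traceless matrix $\theta dS_f$ and exchange the two expectations:
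\[
 \E\, e^{s\theta d\Lambda}\leq(1-s)^{-d}\sum_f\E_\varphi\,\E\, e^{\theta d\langle\varphi|S_f|\varphi\rangle}
 \leq(1-s)^{-d}\,k^g\exp\left(\frac{gd\,\theta^2}{2k(1-\theta)}\right).
\]
By Markov's inequality, with probability at least $1-e^{-L}$,
\[
 s\Lambda\leq\frac h\theta+\frac g{2k}\,\frac\theta{1-\theta}.
\]
For $1/\theta=1+\sqrt{g/(2kh)}$, the right-hand side equals $h+\sqrt{2gh/k}$.
\end{proof}

It remains to choose the parameters.

\begin{corollary}\label{cor:dichotomic}
If $d$ is even and $g\leq3d$, then $g$ independent Haar measurements with two outcomes satisfy $\tau\leq11/\sqrt g$ with probability at least $1-e^{-2d}$.
\end{corollary}

\begin{proof}
Since $\tau\leq1$, we may assume $g\geq121$. Take $k=2$, $s=1/2$ and $L=2d$. Then $h\leq4\log2+2<5$, so
\[
 \tau\leq\frac{4(5+\sqrt{5g})}g\leq\frac{20/11+4\sqrt5}{\sqrt g}<\frac{11}{\sqrt g}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:many-bases}
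If $d\geq2$ and $g\geq2d$, then $g$ independent Haar basis measurements satisfy $\tau\leq14\log(d)/(d-1)$ with probability at least $1-e^{-2g\log d}$.
\end{corollary}

\begin{proof}
Take $k=d$, $s=1/2$ and $L=2g\log d$. Then $h=\log2+3(g/d)\log d\leq\frac72(g/d)\log d$. Since $7\log d\geq4$,
\[
 \tau\leq\frac{7\log d+2\sqrt{7\log d}}{d-1}\leq\frac{14\log d}{d-1}.\qedhere
\]
\end{proof}

\subsection{Infinite-dimensional results}

\begin{corollary}\label{cor:few-bases}
If $d\to\infty$ and $g=o(d/\log d)$, then $g$ independent Haar basis measurements satisfy $g\tau\to1$ almost surely.
\end{corollary}

\begin{proof}
Fix $s$, and take $k=d$ and $L=2\log d$. Then $h\to-\log(1-s)$ and $gh/d\to0$. The failure probabilities $d^{-2}$ are summable, so almost surely $\limsup g\tau\leq-\log(1-s)/s$. Let $s\to0$ along a sequence, and recall that $g\tau\geq1$.
\end{proof}

\subsection{Comparison to previous work}
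Theorem \ref{th:master} replaces the three separate arguments of \cite[Sections 4.3, 5.2 and 5.3]{BLN25}. We have kept their witness and their union bound over $f$, and a Gaussian comparison like that of Lemma \ref{lem:beta} appears in their Section 5.3. The simplification comes from combining these with Lemma \ref{lem:simplex}. In particular, letting $s\to0$ gives the exact limit for two bases, which \cite{BLN25} deduces from Jiang's theorem \cite{Jia05}.

Replacing a net by an average is a known idea. Harrow \cite[Section 3]{Har13} does so with moments and the symmetric subspace, and Zhivotovskiy \cite{Zhi21} with a variational principle. Shrinking a simplex towards an optimal point is the device used by Blum and Kalai \cite{BK99} to analyze universal portfolios.

The next two remarks are not needed for the main theorems. They check that the more precise statements behind those theorems in \cite{BLN25} are also recovered.

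\begin{remark}
Take $s=1/2$. For $k=2$, $g\leq3d$ and $\sigma\geq30$, the choice $L=d\sigma^2/384$ gives $h\leq\sigma^2/144$. As $2\Lambda\leq g$ always holds, we get $2\Lambda\leq\min(g,\sigma^2/36+\sigma\sqrt g/3)\leq\sigma\sqrt g$. For $k=d$, $g\geq2d$ and $\sigma\geq8$, the choice $L=\sigma g\log(d)/4$ gives $h\leq\sigma g\log(d)/(2d)$, so $\Lambda\leq4h+g/d\leq(g/d)(1+2\sigma\log d)$. Each bound holds with probability at least $1-e^{-L}$. They imply \cite[Theorems 4.5 and 5.5]{BLN25} for all values of the deviation parameters.
\end{remark}

\begin{remark}
For two independent Haar bases $(u_i)$ and $(v_j)$, we have $\lambda_{\max}(S_{ij})=1+|\langle u_i|v_j\rangle|-2/d$. Moreover $\Tr J_{ij}\leq1$, because each noisy effect has trace $1$. If $N$ counts the pairs with $|\langle u_i|v_j\rangle|>\delta$, then Eq.~\eqref{eq:witness} gives $2(d-1)\tau\leq d-2+d\delta+N$. For large $d$, take $\delta^2=\frac{11}4\log(d)/(d-1)$. Then $\E N=d^2(1-\delta^2)^{d-1}\leq d^{-3/4}$, so $\P(N\geq\sqrt d)\leq d^{-5/4}$ is summable. Almost surely, therefore, $\tau<\frac12(1+\sqrt{3\log(d)/d})$ for all large $d$. This is the rate in \cite[Corollary 5.2]{BLN25}.
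\end{remark}

\section{Compatibility degree of two random dichotomic projective measurements}\label{sec:two}

For two projections, $\tau$ is an explicit function of the spectrum of their sum. We read off what we need about this spectrum from a tridiagonal matrix whose entries concentrate.

\subsection{General facts: an exact formula}
For $|\xi|\leq1$, put $\kappa(\xi)=|\xi|+\sqrt{1-\xi^2}$. This function is even, takes values in $[1,\sqrt2]$, and increases on $[0,1/\sqrt2]$. The following formula is equivalent to \cite[Eq.~(11)]{HKR15}.

\begin{lemma}\label{lem:formula}
For any orthogonal projections $P,Q$ on $\C^d$,
\[
 \frac1{\tau(\mathrm P,\mathrm Q)}=\max\{\kappa(\xi):\xi\in\spec(P+Q-I)\}.
\]
\end{lemma}

\begin{proof}
The matrices $C=P+Q-I$ and $D=P-Q$ satisfy $C^2+D^2=I$. Four Hermitian matrices have the noisy versions of $\mathrm P$ and $\mathrm Q$ as marginals exactly when they have the form
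\[
 \tfrac14\big(I+\varepsilon t(2P-I)+\delta t(2Q-I)+\varepsilon\delta Y\big),\qquad\varepsilon,\delta\in\{\pm1\},
\]
with $Y$ Hermitian. So compatibility at $t$ means that, for some $Y$,
\[
 I+Y\geq\pm2tC\qquad\text{and}\qquad I-Y\geq\pm2tD.
\]
If $t\kappa(\xi)\leq1$ for all $\xi\in\spec C$, then $t(|C|+|D|)\leq I$, and $Y=t(|C|-|D|)$ works.

Conversely, suppose that $Y$ exists and let $\xi\in\spec C$. The space $V=\ker(C^2-\xi^2I)=\ker(D^2-(1-\xi^2)I)$ is nonzero and invariant under $C$ and $D$. Evaluate the first inequality on an orthonormal eigenbasis of $C|_V$, and the second on one of $D|_V$, taking the favorable sign for each vector. In the total sum the terms involving $Y$ cancel, which leaves $2\dim V\geq2t\kappa(\xi)\dim V$.
\end{proof}

\subsection{A tridiagonal model}
The next lemma is a form of the Jacobi matrix model of \cite{KN04,ES08}.

\begin{lemma}\label{lem:model}
Let $P,Q$ be independent Haar projections on $\C^d$ of ranks $1\leq p\leq q\leq d/2$, and put $n=2p-1$. For $j\in[n]$, set
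\[
 m_j=d-j+1,\qquad r_j=\begin{cases}q-(j-1)/2&\text{if $j$ is odd},\\ p-j/2&\text{if $j$ is even}.\end{cases}
\]
There are random variables $c_1,\ldots,c_n$, where $c_j$ has the law of $c$ in Lemma \ref{lem:beta} with $(r,m)=(r_j,m_j)$, such that almost surely
\[
 \frac1{\tau(\mathrm P,\mathrm Q)}=\max\{\kappa(\xi):\xi\in\spec K\}.
\]
Here $K$ is the symmetric matrix indexed by $\{0,\ldots,n\}$ whose only nonzero entries are
\[
 K_{j-1,j}=K_{j,j-1}=\sqrt{(1-c_{j-1})c_j},\qquad j\in[n],\quad\text{with } c_0=0.
\]
\end{lemma}

Since $p\leq q\leq d/2$, these parameters satisfy
\begin{equation}\label{eq:means}
 0<\frac{r_j}{m_j}\leq\frac qd\quad(j\text{ odd}),\qquad 0<\frac{r_j}{m_j}\leq\frac pd\quad(j\text{ even}).
\end{equation}

\begin{proof}
We first describe one step. Let $X$ be a Haar projection on a space $H$, of rank strictly between $0$ and $\dim H$. Fix a unit vector $v\in H$ and let $c=\langle v|X|v\rangle$, so that $0<c<1$ almost surely. The unit vector $u=Xv/\sqrt c$ can be written $u=\sqrt c\,v+\sqrt{1-c}\,w$, with $w$ a unit vector orthogonal to $v$. The remainder $X-\proj u$ is a projection whose rank is one less. It annihilates $u$ and $v$, hence also $w$. Given $c$ and $w$, its law is invariant under the unitaries of $H$ fixing $v$ and $w$. It is therefore a Haar projection on $H\cap\{v,w\}^\perp$.

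Now choose a uniform unit vector $u_0=v_1$ in the range of $P$, and remove $\proj{u_0}$ from $P$. For $j=1,\ldots,n$, apply the step with $v=v_j$ to what remains of $Q$ if $j$ is odd, and to what remains of $P$ if $j$ is even. This defines $c_j$, $v_{j+1}$ and
\[
 u_j=\sqrt{c_j}\,v_j+\sqrt{1-c_j}\,v_{j+1}.
\]
By induction, before step $j$ and conditionally on the vectors found so far, the two remainders are independent Haar projections. The one about to be used has rank $r_j$ on $\{v_1,\ldots,v_{j-1}\}^\perp$, and the other lives on $\{v_1,\ldots,v_j\}^\perp$. Thus the $v_j$ are orthonormal and $c_j$ has the stated law.

After step $n$, nothing remains of $P$. Hence
\[
 P+Q=\sum_{j=0}^n\proj{u_j}+R,
\]
where the projection $R$ annihilates $W=\operatorname{span}(v_1,\ldots,v_{n+1})$. On $W$, the sum has the same spectrum as the Gram matrix of $u_0,\ldots,u_n$, which is $I+K$. On $W^\perp$, the eigenvalues of $P+Q-I$ lie in $\{0,-1\}$, where $\kappa$ takes its minimal value $1$. The claim follows from Lemma \ref{lem:formula}.
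\end{proof}

\subsection{Infinite-dimensional results}

\begin{theorem}\label{th:two}
Fix $0<\alpha,\beta<1$, and define $a,b,\gamma$ by Eq.~\eqref{eq:angles}. Let $P,Q$ be independent Haar projections on $\C^d$ of ranks $\lfloor\alpha d\rfloor,\lfloor\beta d\rfloor$. Then $1/\tau(\mathrm P,\mathrm Q)\to\sin\gamma+\cos\gamma$ almost surely as $d\to\infty$.
\end{theorem}

\begin{proof}
Relabeling outcomes or exchanging the measurements does not change $\tau$. We may thus assume that $a\leq b$ and that the ranks satisfy $1\leq p\leq q\leq d/2$, with $p/d\to\sin^2a$ and $q/d\to\sin^2b$. Let $K$ be as in Lemma \ref{lem:model}.

\emph{Lower bound on $1/\tau$.} We show that $K$ has an eigenvalue close to $\xi=\sin\gamma$. By Lemma \ref{lem:beta} and the Borel--Cantelli lemma, for each fixed $j\geq1$, the variable $c_j$ tends almost surely to $\sin^2b$ if $j$ is odd and to $\sin^2a$ if $j$ is even. So, for fixed $j\geq2$,
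\[
 K_{j-1,j}\to\mu:=\cos a\sin b\quad(j\text{ odd}),\qquad K_{j-1,j}\to\nu:=\sin a\cos b\quad(j\text{ even}).
\]
Since $b-a\leq\gamma\leq a+b\leq\pi/2$, we have $0\leq\mu-\nu\leq\xi\leq\mu+\nu$. Hence $\mu+\nu z=\xi\omega$ for some complex numbers $z,\omega$ of modulus $1$. The sequence $y_{2i}=z^i$, $y_{2i+1}=\omega z^i$ solves the limiting eigenvalue equations
\[
 \nu y_{2i-1}+\mu y_{2i+1}=\xi y_{2i},\qquad\mu y_{2i}+\nu y_{2i+2}=\xi y_{2i+1}.
\]
Fix $\ell\geq2$, keep $y_1,\ldots,y_\ell$, and set the other coordinates to zero. The resulting vector $y$ has norm $\sqrt\ell$. The coordinates $0,1,\ell,\ell+1$ of $Ky-\xi y$ have modulus at most $2$, the coordinates $2,\ldots,\ell-1$ tend to $0$, and the others vanish. Thus $\limsup\operatorname{dist}(\xi,\spec K)\leq4/\sqrt\ell$. As $\ell$ is arbitrary, $\liminf1/\tau\geq\kappa(\xi)=\sin\gamma+\cos\gamma$.

\emph{Upper bound on $1/\tau$.} If $\gamma=\pi/4$, it suffices to recall that $\kappa\leq\sqrt2$. Otherwise, choose $a'>a$ and $b'>b$ with $a'+b'<\pi/4$. Every $m_j$ is at least $d-2p$, which grows linearly in $d$ because $a<\pi/4$. By Lemma \ref{lem:beta}, Eq.~\eqref{eq:means} and a union bound over $j$, almost surely for all large $d$,
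\[
 c_j\leq\sin^2b'\ \text{ for all odd }j,\qquad c_j\leq\sin^2a'\ \text{ for all even }j.
\]
Put $\rho_j=\sin b'/\cos a'$ for odd $j$, and $\rho_j=\sin a'/\cos b'$ for even $j$. For any real vector $y$, the arithmetic--geometric mean inequality gives
\[
 |\langle y|K|y\rangle|\leq\sum_{j=1}^n\Big(\rho_j(1-c_{j-1})y_{j-1}^2+\frac{c_j}{\rho_j}y_j^2\Big)
 \leq\sum_{j=0}^n\Big(\rho_{j+1}(1-c_j)+\frac{c_j}{\rho_j}\Big)y_j^2.
\]
The coefficient of $y_j^2$ increases with $c_j$, since $\rho_j\rho_{j+1}=\tan a'\tan b'<1$. When $c_j$ equals its upper bound, this coefficient is $\sin a'\cos b'+\cos a'\sin b'$, for either parity. Hence $\|K\|\leq\sin(a'+b')<1/\sqrt2$, and so $1/\tau\leq\kappa(\sin(a'+b'))$. Letting $a'\to a$ and $b'\to b$ along sequences finishes the proof.
\end{proof}

\subsection{Comparison to previous work}
In \cite[Section 3]{BLN25}, the upper bound on $\tau$ comes from compressing to a qubit, a continuity estimate for a semidefinite program, and the limiting law of principal angles \cite{Aub21}. The lower bound comes from the Jordan product criterion and strong asymptotic freeness \cite{CM14}. Their Corollary 3.14 is written without an error term. Its proof gives the limit up to an arbitrary $\varepsilon>0$, which is what their main theorem asserts and what we recover.

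The ingredients of this section are known. Lemma \ref{lem:formula} is due to Heinosaari, Kiukas and Reitzner \cite{HKR15}, building on \cite{WPGF09}. The model of Lemma \ref{lem:model} is due to Killip and Nenciu \cite{KN04} and to Edelman and Sutton \cite{ES08}, and it has been used for much finer results on the spectral edge \cite{HMF12}. Our point is that the two lemmas, with crude estimates on $K$, already determine the limit for all $\alpha$ and $\beta$. A closely related fact, that large random observables nearly attain Tsirelson's bound, was proved by free probability in \cite{YHHMR15}.

\section{Conclusion and outlook}\label{sec:conclusion}

The only probabilistic estimate behind our proofs of the five main theorems of \cite{BLN25} is the scalar bound of Lemma \ref{lem:beta}. It is turned into information on eigenvalues by shrinking the simplex in Section \ref{sec:many}, and by tridiagonalization in Section \ref{sec:two}.

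We have not treated two further topics of \cite{BLN25}, which lie outside those five theorems. One is the model of induced random POVMs in their Section 6. The other is the bound $\limsup_{d\to\infty}\tau\leq2\sqrt{g-1}/g$ for a fixed number $g\geq2$ of balanced dichotomic Haar measurements, in their Section 4.2. Theorem \ref{th:master} gives the same order in $g$ with a larger constant, and it would be interesting to reach their constant by an equally short argument.

\end{document}
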